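\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\diamondsuit$}
\newcommand{\bib}{\par\noindent\hangindent2.3em\hangafter1 }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\bf\Large A signed distance approach to the validity of self-normalized
confidence regions in time series}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\noindent{\bf Abstract}: We give a new proof of the theorem of Shao (2010) on
confidence regions that are normalized by recursive estimates. We work with
the signed distance from the true parameter to the boundary of the region.
This distance is a globally Lipschitz function of the path of the estimates,
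so the triangle inequality disposes of all the error terms. The proof needs no
limit theorem for the normalizing matrix and no continuity argument for its
inverse. The assumptions are the original ones, and functionals of fixed and
of growing dimension are both covered. The same inequality gives a
non-asymptotic bound on the coverage error.

\section{Introduction}

Self-normalization produces confidence intervals from dependent data without
an estimate of the long-run variance. Suppose, for instance, that $\theta$ is
the marginal median of a stationary series and that $\hat\theta_t$ is the
median of the first $t$ of $n$ observations. The self-normalized interval is
$\hat\theta_n\pm c(W_n/n)^{1/2}$, where $c$ is a critical value and
$W_n=n^{-2}\sum_{t=1}^n t^2(\hat\theta_t-\hat\theta_n)^2$. It contains
$\theta$ exactly when
\begin{equation}\label{eq:scalar}
n^{1/2}|\hat\theta_n-\theta|-c\,W_n^{1/2}\le 0 .
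\end{equation}
The left side is a difference of two seminorms of the sequence
$\{t(\hat\theta_t-\theta)\}_{t=1}^n$. A small change in this sequence
therefore changes it by a small amount, however close $W_n$ is to zero. The
ratio $n(\hat\theta_n-\theta)^2/W_n$ has no such stability.

Shao (2010) established the validity of this construction for approximately
linear statistics with values in $\R^q$, extending Kiefer, Vogelsang and
Bunzel (2000) and Lobato (2001). The principle is that an unknown scale in a
functional central limit theorem can be cancelled. It also underlies the
standardized time series of Schruben (1983), Glynn and Iglehart (1990) and
Mu\~noz and Glynn (2001). Shao's proof replaces the normalizing matrix by a
linearized version, finds the joint limit of that matrix and the estimator, and
passes to the quadratic form. Continuous mapping applied to the quadratic form
remains the standard argument; see Lee, Liao, Seo and Shin (2022). Zeng, Zhang
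and Shao (2026, Appendix B) give a detailed account of the passage from a
functional limit to the pivot, including a lemma that the limiting matrix is
nonsingular and the limiting law is continuous. Volgushev and Shao (2014)
treat the remainder by a functional delta method, under different hypotheses.

In this paper we prove Shao's theorem through the vector analogue of
(\ref{eq:scalar}). We describe the confidence ellipsoid by its one-dimensional
projections, as Scheff\'e (1953) and Roy and Bose (1953) did for simultaneous
inference. Jing, Liu, Wang and Zhou (2026) use the corresponding maximum of
ratios for self-normalized sums of independent vectors. We use a maximum of
\emph{differences}, which is the signed distance function of convex analysis
(see, e.g., Hiriart-Urruty 1979). These devices are classical. Our contribution
is the observation that they reduce the theorem to the convergence of one real
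random variable, for which every error estimate is linear. We have not seen
this argument in the literature.

The following notation is used throughout. The Euclidean norm is $|\cdot|$. For
a scalar or vector function $x$ on $[0,1]$, put
$\|x\|=(\int_0^1|x(r)|^2dr)^{1/2}$ and $x^\circ(r)=x(r)-rx(1)$. Convergence in
distribution is written $\to_D$. Weak convergence in the Skorokhod space
${\cal D}[0,1]$ of $\R^q$-valued paths is written $\Rightarrow$. Recall that a
convergent sequence in ${\cal D}[0,1]$ is uniformly bounded, and converges at
$r=1$ and at all but countably many $r$ (Billingsley 1968, Section 14). It
therefore converges in $\|\cdot\|$ as well. We set $v'M^{-1}v=+\infty$ when $M$
is singular; Remark~\ref{rem:finite} shows that this convention is immaterial.

Section~\ref{sec:method} contains the main theorem, its proof and a comparison
with the usual argument. Section~\ref{sec:ext} treats functionals of the whole
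distribution of the series, and Section~\ref{sec:finite} gives the bound on the
coverage error. Section~\ref{sec:con} sums up. The appendix proves the bound,
and is not needed for either theorem.

\section{Methodology}\label{sec:method}

Let $(X_t)_{t\in\Z}$ be stationary and let $F_m$ be the law of
$Y_t=(X_t,\dots,X_{t+m-1})'$, where $m$ is fixed. The parameter is
$\theta=T(F_m)\in\R^q$. A sample of size $n$ provides $Y_1,\dots,Y_N$, with
$N=n-m+1$. The recursive estimate $\hat\theta_t$ is the value of $T$ at the
empirical law of $Y_1,\dots,Y_t$. With $IF$ the influence function of $T$,
define the remainder $R_t$ by
\begin{equation}\label{eq:exp}
\hat\theta_t=\theta+t^{-1}\sum_{j=1}^t IF(Y_j;F_m)+R_t,\qquad t=1,\dots,N,
\end{equation}
and let $s_N(r)=N^{-1/2}\sum_{j=1}^{\lfloor rN\rfloor}IF(Y_j;F_m)$. The two
assumptions are those of Shao (2010).

\begin{assumption}\label{as:1}
$\E\{IF(Y_j;F_m)\}=0$ and $s_N\Rightarrow\Delta B_q$. Here $B_q$ is a standard
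Brownian motion in $\R^q$ and $\Delta$ is lower triangular with nonnegative
diagonal. The matrix $\Delta\Delta'$ is the long-run variance of
$IF(Y_j;F_m)$ and is positive definite.
\end{assumption}

\begin{assumption}\label{as:2}
$R_N=o_p(N^{-1/2})$ and $N^{-2}\sum_{t=1}^N|tR_t|^2=o_p(1)$. Equivalently,
\[
\nu_N(R):=N^{1/2}|R_N|+\Big(N^{-2}\sum_{t=1}^N|tR_t|^2\Big)^{1/2}=o_p(1).
\]
\end{assumption}

The statistic and its limit are given by
\begin{align*}
W_N&=N^{-2}\sum_{t=1}^N t^2(\hat\theta_t-\hat\theta_N)
 (\hat\theta_t-\hat\theta_N)', &
Q_N&=N(\hat\theta_N-\theta)'W_N^{-1}(\hat\theta_N-\theta),\\
V_q&=\int_0^1B_q^\circ(r)B_q^\circ(r)'\,dr, &
U_q&=B_q(1)'V_q^{-1}B_q(1).
\end{align*}
For $\alpha\in(0,1)$, let $U_{q,\alpha}$ be the $(1-\alpha)$-quantile of $U_q$.

\begin{theorem}[Shao 2010, Theorem 2.1]\label{th:1}
If Assumptions~\ref{as:1} and~\ref{as:2} hold, then $Q_N\to_D U_q$, and the
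coverage probability $P(Q_N\le U_{q,\alpha})$ tends to $1-\alpha$.
\end{theorem}

\noindent Proof of Theorem~\ref{th:1}: Fix $c>0$. For $v\in\R^q$ and square
integrable $b:[0,1]\to\R^q$, define
\[
d(v,b)=\max_{|a|=1}\big(a'v-c\|a'b\|\big).
\]
The triangle inequality gives
\begin{equation}\label{eq:lip}
|d(v,b)-d(w,h)|\le|v-w|+c\|b-h\| .
\end{equation}
Let $M=\int_0^1bb'$, so that $\|a'b\|^2=a'Ma$. If $M$ is nonsingular, then
$\max_{|a|=1} a'v/\|a'b\|=(v'M^{-1}v)^{1/2}$ by the Cauchy--Schwarz inequality,
so $d(v,b)$ has the sign of $v'M^{-1}v-c^2$. If $Ma=0$ for a unit vector $a$,
then $d(v,b)\ge|a'v|$. In both cases,
\begin{equation}\label{eq:sign}
d(v,b)<0\iff v'M^{-1}v<c^2,\qquad
\{v:d(v,b)=0\}\mbox{ is Lebesgue null.}
\end{equation}

Write $t=\lfloor rN\rfloor$, and read terms with a factor $t=0$ as zero. Put
$v_N=N^{1/2}(\hat\theta_N-\theta)$ and
$b_N(r)=N^{-1/2}t(\hat\theta_t-\hat\theta_N)$, so that $\int_0^1b_Nb_N'=W_N$.
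By (\ref{eq:exp}),
\begin{equation}\label{eq:lin}
\begin{split}
v_N-s_N(1)&=N^{1/2}R_N,\\
b_N(r)-s_N^\circ(r)&=N^{-1/2}t(R_t-R_N)+(r-t/N)s_N(1).
\end{split}
\end{equation}
Hence $|v_N-s_N(1)|$ and $\|b_N-s_N^\circ\|$ are both at most
$\nu_N(R)+|s_N(1)|/N=o_p(1)$. By (\ref{eq:lip}), the map
$x\mapsto d(x(1),x^\circ)$ is continuous on ${\cal D}[0,1]$, and
\[
d(v_N,b_N)=d(s_N(1),s_N^\circ)+o_p(1)\ \to_D\
G:=d(\Delta B_q(1),\Delta B_q^\circ).
\]

The vector $\Delta B_q(1)$ has a density. It is independent of $B_q^\circ$,
because the two are jointly Gaussian and uncorrelated. So $P(G=0)=0$ by
(\ref{eq:sign}). The quadratic form attached to $G$ is
$B_q(1)'\Delta'(\Delta V_q\Delta')^{-1}\Delta B_q(1)=U_q$, and therefore
\[
P(Q_N<c^2)=P\{d(v_N,b_N)<0\}\ \to\ P(G<0)=P(U_q<c^2).
\]
As $c$ is arbitrary, $Q_N\to_DU_q$. Finally, $U_q=c^2$ implies $G=0$, and
$U_q=0$ implies $B_q(1)=0$. Thus $U_q$ has a continuous distribution function,
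and the coverage statement follows. \done

\begin{remark}\label{rem:finite}
The usual definition of $U_q$ presupposes that $V_q$ is almost surely
nonsingular, that is, $U_q<\infty$. We include the standard verification
(compare Zeng et al.\ 2026, Lemma 9). The $q$ vectors $B_q^\circ(k/(q+1))$,
$1\le k\le q$, are the image of the nondegenerate Gaussian family
$B_q(k/(q+1))$, $1\le k\le q+1$, under a surjective linear map. They therefore
have a joint density and almost surely span $\R^q$. On that event $a'V_qa=0$
forces $a=0$, since the continuous function $a'B_q^\circ$ must vanish
identically. It follows that
\[
\limsup_{N\to\infty} P(W_N\mbox{ is singular})\le\inf_{c>0}P(U_q\ge c^2)=0 .
\]
Hence the theorem holds however $Q_N$ is defined for singular $W_N$.
\end{remark}

\subsection{Signed distance versus matrix convergence}

The function $a\mapsto c\|a'b\|$ is the support function of the ellipsoid
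$\{v:v'M^{-1}v\le c^2\}$. Thus $N^{-1/2}d(v_N,b_N)$ is the distance from
$\theta$ to the boundary of the confidence region, counted as negative inside.
For $q=1$, $d(v_N,b_N)$ is the left side of (\ref{eq:scalar}). This explains
the choice of $d$, although the proof does not rely on the interpretation.

The proof printed in Shao (2010) takes only a few lines, and we do not claim to
use fewer. It is brief partly because it leaves its verifications to the
reader. The simplification lies in what must be verified. Written in full, the
matrix argument has four steps.
\begin{enumerate}
\item[(i)] The remainders are removed from $W_N$. Expanding the outer products
creates a quadratic term and two cross terms. The cross terms need a
Cauchy--Schwarz estimate and an $O_p(1)$ bound on the linearized matrix.
\item[(ii)] The linearized matrix is shown to converge, jointly with $v_N$.
Since it contains $t/N$ in place of $r$, this needs a further quadratic
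estimate or a mapping theorem for functionals that vary with $N$.
\item[(iii)] The joint limit is passed through $(v,M)\mapsto v'M^{-1}v$. This
uses the mapping theorem for almost surely continuous maps, with the
nonsingularity of $V_q$ as its hypothesis.
\item[(iv)] The law of $U_q$ is shown to be continuous, which gives the
coverage statement.
\end{enumerate}
In the proof above, steps (i)--(iii) are replaced by the Lipschitz bound
(\ref{eq:lip}) and the sign rule (\ref{eq:sign}). The errors in (\ref{eq:lin})
are never multiplied by the main term, and no sequence of matrices is shown to
converge. The functional central limit theorem is applied to a real function
that is continuous everywhere. The single fact $P(G=0)=0$ gives both the limit
law and step (iv), while the nonsingularity of $V_q$ serves only to show that
the limit is finite.

\section{Theoretical extensions}\label{sec:ext}

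Shao's second theorem concerns parameters, such as spectral means, that depend
on the law of the entire series. Now $\hat\theta_t$ is computed from
$X_1,\dots,X_t$, and $W_n$ and $Q_n$ are defined as before with $N=n$. One
approximates $\hat\theta_t$ by a statistic $\tilde\theta_{tn}$, and $\theta$ by
a constant $\bar\theta_n$. In Shao (2010) these are functionals of empirical
and true marginal laws whose dimension may grow with $n$, and the $\xi_{jn}$
below are the associated centered influence terms. That structure is not needed
for the proof. For an array $R=(R_{tn})$, we compute $\nu_n(R)$ from its $n$th
row.

\begin{theorem}[Shao 2010, Theorem 3.1]\label{th:2}
Let
\[
\tilde\theta_{tn}=\bar\theta_n+t^{-1}\sum_{j=1}^t\xi_{jn}+R_{tn},
\qquad t=1,\dots,n,
\]
where $n^{-1/2}\sum_{j=1}^{\lfloor rn\rfloor}\xi_{jn}\Rightarrow\Delta B_q(r)$
and $\Delta\Delta'$ is positive definite. Suppose that
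\[
|\bar\theta_n-\theta|=o(n^{-1/2}),\qquad \nu_n(R)=o_p(1),\qquad
\nu_n(\hat\theta-\tilde\theta)=o_p(1).
\]
Then $Q_n\to_DU_q$ and $P(Q_n\le U_{q,\alpha})\to1-\alpha$.
\end{theorem}

\noindent Proof of Theorem~\ref{th:2}: Expansion (\ref{eq:exp}) holds with
summands $\xi_{jn}$ and remainder
$R^*_{tn}=R_{tn}+(\hat\theta_t-\tilde\theta_{tn})+(\bar\theta_n-\theta)$.
Since $\nu_n$ is a norm and $n^{-2}\sum_{t=1}^nt^2\le n$,
\[
\nu_n(R^*)\le\nu_n(R)+\nu_n(\hat\theta-\tilde\theta)
 +2n^{1/2}|\bar\theta_n-\theta|=o_p(1).
\]
The proof of Theorem~\ref{th:1} uses (\ref{eq:exp}) only in (\ref{eq:lin}), at
a single sample size. It therefore applies unchanged to triangular arrays.
\done

\section{Finite sample performance}\label{sec:finite}

Simulation evidence on the method can be found in Shao (2010). Here we record
what the new proof says for fixed $N$. Because (\ref{eq:lip}) holds globally,
any Brownian coupling of the partial sums bounds the coverage error, and no
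control of the smallest eigenvalue of $W_N$ is required. Multiplying
(\ref{eq:exp}) by $\Delta^{-1}$ leaves $Q_N$ unchanged, so we take $\Delta$ to
be the identity.

\begin{proposition}\label{prop}
Let $B_q$ be any standard Brownian motion on the probability space of the data,
and put
\[
\delta_N=\sup_{0\le r\le1}|s_N(r)-B_q(r)|+\nu_N(R)+|s_N(1)|/N .
\]
Then, for all $c>0$ and $\varepsilon>0$,
\[
|P(Q_N<c^2)-P(U_q<c^2)|\le P(\delta_N>\varepsilon)+q^{3/2}(1+2c)\,\varepsilon .
\]
\end{proposition}

We do not claim that the bound is sharp. In the Gaussian location model,
Jansson (2004) obtains the rate $O(n^{-1}\log n)$ by methods specific to that
model.

\section{Conclusions}\label{sec:con}

The validity of self-normalized confidence regions follows from three facts:
(a) coverage is decided by the sign of a Lipschitz function of the path of
recursive estimates; (b) the remainder assumption makes this path close to the
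partial sum path in the relevant norm; (c) the endpoint of a Brownian motion
has a density and is independent of its bridge. The scope of the theorems is
unchanged. In particular, the functional central limit theorem and the
remainder condition must still be checked for each statistic of interest.

\section{Appendix}

\noindent Proof of Proposition~\ref{prop}: Let $G=d(B_q(1),B_q^\circ)$ and
$\kappa=(1+2c)\varepsilon$. By (\ref{eq:lin}), $|v_N-B_q(1)|\le\delta_N$ and
$\|b_N-B_q^\circ\|\le2\delta_N$. So (\ref{eq:lip}) gives
$|d(v_N,b_N)-G|\le\kappa$ on the event $\{\delta_N\le\varepsilon\}$. In view
of (\ref{eq:sign}),
\[
P(G<-\kappa)-P(\delta_N>\varepsilon)\le P(Q_N<c^2)
 \le P(G<\kappa)+P(\delta_N>\varepsilon).
\]
It remains to show that $P(u\le G\le u+\kappa)\le q^{3/2}\kappa$ for every $u$.
Condition on $B_q^\circ=b$. We must then bound the standard Gaussian measure of
\[
A=\{v:u\le d(v,b)\le u+\kappa\}.
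\]
Bounds for such convex shells are classical; see Ball (1993) for a better
dependence on $q$. The familiar argument by coordinate projections is enough
here.

If $a$ attains the maximum that defines $d(v,b)$, then
\begin{equation}\label{eq:sub}
d(w,b)\ge d(v,b)+a'(w-v)\qquad\mbox{for all }w\in\R^q.
\end{equation}
For each of the $2q$ signed coordinate vectors $e$, let $A_e$ be the set of
$v\in A$ at which some maximizer satisfies $a'e\ge q^{-1/2}$. These sets cover
$A$, and they are closed because the unit sphere is compact. If $v$ and
$v+\lambda e$ lie in $A_e$ with $\lambda>0$, then (\ref{eq:sub}) gives
$\lambda q^{-1/2}\le\kappa$. Each line parallel to $e$ thus meets $A_e$ in a
set of diameter at most $q^{1/2}\kappa$. By Fubini's theorem, $A_e$ has
Gaussian measure at most $(2\pi)^{-1/2}q^{1/2}\kappa$. Summing over $e$ gives
$(2/\pi)^{1/2}q^{3/2}\kappa\le q^{3/2}\kappa$. \done

\bigskip
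\centerline{\large\sc References}
\medskip

\bib Ball, K. (1993) The reverse isoperimetric problem for Gaussian measure.
{\it Discrete Comput. Geom.}, {\bf 10}, 411--420.

\bib Billingsley, P. (1968) {\it Convergence of Probability Measures}. New
York: Wiley.

\bib Glynn, P. W. and Iglehart, D. L. (1990) Simulation output analysis using
standardized time series. {\it Math. Oper. Res.}, {\bf 15}, 1--16.

\bib Hiriart-Urruty, J.-B. (1979) New concepts in nondifferentiable
programming. {\it M\'em. Soc. Math. France}, {\bf 60}, 57--85.

\bib Jansson, M. (2004) The error in rejection probability of simple
autocorrelation robust tests. {\it Econometrica}, {\bf 72}, 937--946.

\bib Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026) A geometric proof of
multivariate self-normalized moderate deviations via ridge regularization.
arXiv:2611.05822.

\bib Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000) Simple robust
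testing of regression hypotheses. {\it Econometrica}, {\bf 68}, 695--714.

\bib Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022) Fast and robust online
inference with stochastic gradient descent via random scaling. {\it Proc. AAAI
Conf. Artif. Intell.}, {\bf 36}. arXiv:2106.03156.

\bib Lobato, I. N. (2001) Testing that a dependent process is uncorrelated.
{\it J. Am. Statist. Assoc.}, {\bf 96}, 1066--1076.

\bib Mu\~noz, D. F. and Glynn, P. W. (2001) Multivariate standardized time
series for steady-state simulation output analysis. {\it Oper. Res.},
{\bf 49}, 413--422.

\bib Roy, S. N. and Bose, R. C. (1953) Simultaneous confidence interval
estimation. {\it Ann. Math. Statist.}, {\bf 24}, 513--536.

\bib Scheff\'e, H. (1953) A method for judging all contrasts in the analysis
of variance. {\it Biometrika}, {\bf 40}, 87--104.

\bib Schruben, L. (1983) Confidence interval estimation using standardized
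time series. {\it Oper. Res.}, {\bf 31}, 1090--1108.

\bib Shao, X. (2010) A self-normalized approach to confidence interval
construction in time series. {\it J. R. Statist. Soc. B}, {\bf 72}, 343--366.
Assumptions and theorem numbers refer to arXiv:1005.2137.

\bib Volgushev, S. and Shao, X. (2014) A general approach to the joint
asymptotic analysis of statistics from sub-samples. {\it Electron. J.
Statist.}, {\bf 8}, 390--431.

\bib Zeng, M., Zhang, Y. and Shao, X. (2026) Self-normalized inference for
constant-stepsize temporal-difference learning under Markovian sampling.
arXiv:2608.10896.

\end{document}
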